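\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\Ex}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{A short proof of the second order expansion for residual empirical processes with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Lorek--Kulik expansion for the
empirical process of residuals in regression with long memory errors. It uses
Taylor's formula, one variance bound and one exponential bound. The original
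statement is false as printed. We prove the expansion under weaker hypotheses
with two explicit additional remainder terms, and show that neither can be
omitted. For models with finitely many linear parameters, the printed bound is
recovered for exactly those rates of estimation for which it can be true.
\end{abstract}

\section{Introduction}
Let the observations follow the regression model
$$
Y_i=m(X_i)+\ve_i,\qquad i=1,\ldots,n,
$$
where the errors form a long memory moving average, independent of the
predictors, with marginal distribution function $F_\ve$ and density $f_\ve$.
An estimator $\hat m$ of $m$ produces residuals $\hat\ve_i=Y_i-\hat m(X_i)$.
This paper compares the two empirical processes
$$
\hat K_n(x)=\sum_{i=1}^n\left(\one_{\{\hat\ve_i\le x\}}-F_\ve(x)\right),\qquad
K_n(x)=\sum_{i=1}^n\left(\one_{\{\ve_i\le x\}}-F_\ve(x)\right).
$$

To first order, $K_n(x)$ equals $-f_\ve(x)\sum_i\ve_i$, see e.g. \cite{DT},
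\cite{HH}, \cite{Wu}. Residuals of linear models were studied in \cite{GKS},
\cite{KS97} and \cite{CL}. Estimating an intercept removes the first order term,
see \cite{Kulik}, \cite{KS10}, and a finer approximation is then needed. Lorek
and Kulik \cite[Theorem 3.1]{LK} stated such a second order expansion of
$\hat K_n-K_n$ for a general estimator. Their argument, which follows \cite{CL},
is the only one we know. It rests on the second order limit theorems of \cite{HH}
and \cite{Wu}, on Rosenthal's inequality summed over an infinite grid, and on a
tightness lemma.

The statement in \cite{LK} needs a correction. To see why, note that its
hypotheses restrict only the size of the fitting errors $\hat m(X_i)-m(X_i)$.
Suppose that we raise the fitted value by a small amount $\lambda$ whenever
$\ve_i>1$. The number of negative residuals stays the same, but the proposed
expansion of $\hat K_n(0)$ moves by a multiple of $n\lambda$. Example
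\ref{ex:1} turns this into a counterexample. A valid remainder must therefore
reflect how closely the fit can follow individual errors. For independent errors
and many parameters, effects of this kind are known from \cite{Mammen}.

Our goal is to prove the expansion, with a correct remainder, by elementary
means. Theorem \ref{thm:main} applies to every estimator and every rate allowed
in \cite{LK}, and Corollary \ref{cor:strong} recovers the printed bound. No
result on empirical processes is used. We condition on the past several steps
back, which makes the conditional distribution function smooth, and expand it by
Taylor's formula. Fourier inversion reduces the resulting sums, uniformly in $x$,
to a variance computation (Lemma \ref{lem:LRD}). What remains consists of
martingales with bounded increments, for which a single net suffices (Lemma
\ref{lem:mtg}). The whole proof is in Sections \ref{sec:LRD}--\ref{sec:proof}.
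It does not depend on the memory parameter, so it also gives the companion
expansion \cite[Theorem 3.2]{LK}, corrected in the same way.

The individual tools are known. The splitting into a martingale and a smooth part
is used in \cite{Wu}, \cite{CL} and \cite{LK}. Gaining smoothness from several
innovations goes back at least to \cite{GKS}, and orthogonal projections were
applied to these problems in \cite{HH}. Projections are combined with Fourier
inversion in \cite{SSX} and \cite{LXX}. The monotonicity argument is classical,
see \cite{Koul}, and the exponential bound is a simple form of that in
\cite{Freedman}.

\section{Preliminaries: LRD error sequence}\label{sec:prelim}
We work with long range dependent (LRD) errors under two assumptions.
\begin{itemize}
\item[(E)] $\ve_i=\sum_{k\ge0}c_k\eta_{i-k}$, where the $\eta_i$ are i.i.d.,
centered and independent of the predictors. Moreover $\Ex\ve_1^2=1$, $c_0=1$ and
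$c_k\sim k^{-(\alpha+1)/2}L_0(k)$, with $\alpha\in(0,1)$ and $L_0$ slowly varying.
\item[(S)] The function $\phi(t)=\Ex e^{\im t\eta_0}$ satisfies
$|\phi(t)|\le C(1+|t|)^{-\gamma}$ for some $\gamma>0$.
\end{itemize}
In \cite{LK} the errors have a fourth moment, and $F_\eta$ has three bounded,
continuous and integrable derivatives. Integration by parts then gives (S) with
$\gamma=2$. Throughout, $C$ denotes constants that depend only on the law of
$\eta_0$ and on $(c_k)$.

Put $\ve_{n,1}=\sum_{i=1}^n\ve_i=n\bar\ve$ and $\sigma_{n,1}^2=\Ex\ve_{n,1}^2$.
The standard consequences of regular variation are
\begin{equation}\label{eq:var}
\Ex[\ve_0\ve_l]\sim Cl^{-\alpha}L_0^2(l),\qquad
\sigma_{n,1}^2\asymp n^{2-\alpha}L_0^2(n).
\end{equation}
For $\alpha<1/2$, the second order scale of \cite{LK} is
$\sigma_{n,2}\asymp\sigma_{n,1}^2/n=n^{1-\alpha+o(1)}$; only its order matters here.

Since $c_k\ne0$ for large $k$, (S) allows us to fix an integer $q\ge1$ such that
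\begin{equation}\label{eq:chi}
\int(1+t^2)|\chi(t)|\,dt<\infty,\qquad\text{where }\chi(t)=\prod_{k=0}^{q-1}\phi(c_kt).
\end{equation}
Let $G$ be the distribution function of $\sum_{k<q}c_k\eta_{-k}$. By
(\ref{eq:chi}) it has a density $g$, and $g,g',g''$ are bounded and continuous.
Set $\cH_i=\sigma(\eta_i,\eta_{i-1},\ldots)$ and
$\xi_i=\sum_{k\ge q}c_k\eta_{i-k}$. Then
$$
P(\ve_i\le x\mid\cH_{i-q})=G(x-\xi_i),\qquad f_\ve(x)=\Ex g(x-\xi_i).
$$
For $u\in\R^n$ we write $\|u\|=(n^{-1}\sum_iu_i^2)^{1/2}$ and
$|u|_\infty=\max_i|u_i|$. Also, $\one=(1,\ldots,1)$.

\section{Results}
Let $\Delta_i=\ve_i-\hat\ve_i=\hat m(X_i)-m(X_i)$ and
$\bD=(\Delta_1,\ldots,\Delta_n)$. As in \cite{LK}, we separate a common random
shift $\Delta_0$:
$$
\Delta_i=\Delta_0+\Delta_{0i},\qquad \rho_n=\max_{1\le i\le n}|\Delta_{0i}|.
$$
The remainder to be bounded is
$$
R_n(x)=\hat K_n(x)-K_n(x)-f_\ve(x)\sum_{i=1}^n\Delta_i
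-\frac12f_\ve'(x)\sum_{i=1}^n\Delta_i^2+f_\ve'(x)\Delta_0\ve_{n,1}.
$$

\subsection{Empirical process of residuals: general expansion}
Let $\cV_n\subset\R^n$ be spanned by $\one$ and $d_n-1$ further vectors that are
measurable functions of the predictors; $d_n$ is nonrandom. An example is the
column space of a design matrix. Put
$$
\tau_n=\min_{u\in\cV_n}|\bD-u|_\infty .
$$
Note that $\tau_n\le\rho_n$, because $\Delta_0\one\in\cV_n$.

\begin{thm}\label{thm:main}
Assume {\rm (E)} and {\rm (S)}. Let $0<\delta_n\to0$ and suppose that
\begin{equation}\label{eq:hyp}
\Delta_0=O_P(\delta_n),\qquad \sqrt{d_n}\,\rho_n=o_P(\delta_n).
\end{equation}
Then, with $\mu_n=\sqrt{n\delta_nd_n\log n}+d_n\log n$,
\begin{equation}\label{eq:main}
\sup_{x\in\R}|R_n(x)|=o_P(\delta_n\sigma_{n,1})
+O\left(\sum_{i=1}^n|\Delta_i|^3\right)+O_P(\mu_n)+O_P(n\tau_n).
\end{equation}
\end{thm}

The vector $\bD$ may depend on the errors in any way. For bounded $d_n$,
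condition (\ref{eq:hyp}) follows from the hypotheses of \cite{LK}, which we
recall next. The choice $\cV_n=\R\one$ is always available.

\subsection{Empirical process of residuals: $\alpha<1/2$}
Theorem 3.1 of \cite{LK} assumes that $\alpha<1/2$, that $\Delta_0/\delta_n$ has a
nondegenerate limit law, that $\rho_n=o_P(\delta_n)$, and that
\begin{equation}\label{eq:LKrate}
\delta_n+n^2\delta_n\sigma_{n,2}^{-4}+n^2\delta_n^2\sigma_{n,2}^{-3}
+n\delta_n\sigma_{n,2}^{-3}\to0 .
\end{equation}
Its conclusion is
\begin{equation}\label{eq:LK}
\sup_{x\in\R}|R_n(x)|=O_P(\delta_n^{1-\nu}\sigma_{n,2})+o_P(\delta_n\sigma_{n,1})
+O_P\left(\sum_{i=1}^n|\Delta_i|^3\right).
\end{equation}
Here $\nu$ is some number in $(0,1/2)$, as specified in \cite[Lemma 5.1]{LK}, and
we read the cubic Taylor remainder with absolute values. We obtain this bound
without (\ref{eq:LKrate}) and without a limit law.

\begin{cor}\label{cor:strong}
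Assume {\rm (E)} with $\alpha<1/2$ and {\rm (S)}. Let $\delta_n\to0$,
$\Delta_0=O_P(\delta_n)$ and $\rho_n=o_P(\delta_n)$. Suppose that
\begin{itemize}
\item[{\rm (i)}] $n\tau_n=o_P(\delta_n\sigma_{n,1})$ for some choice of $\cV_n$
with bounded $d_n$;
\item[{\rm (ii)}] $\delta_n\ge n^{-\kappa}$ for some $\kappa<2(1-\alpha)$ and all
large $n$.
\end{itemize}
Then {\rm (\ref{eq:LK})} holds for all $\nu<1/2$ close enough to $1/2$. If
$\kappa<1-\alpha$, it holds even without its first term.
\end{cor}

\begin{proof}
We only have to absorb $\mu_n$. For $0<\nu\le1/2$,
$$
\frac{\mu_n}{\delta_n^{1-\nu}\sigma_{n,2}}\le
n^{\kappa(1/2-\nu)-(1/2-\alpha)+o(1)}+n^{\kappa(1-\nu)-(1-\alpha)+o(1)} .
$$
Both exponents are negative at $\nu=1/2$, hence also near it. If
$\kappa<1-\alpha$, then
$\mu_n/(\delta_n\sigma_{n,1})\le n^{(\kappa-1+\alpha)/2+o(1)}
+n^{\kappa-1+\alpha/2+o(1)}\to0$.
\end{proof}

Condition (i) holds with $\tau_n=0$ if the $\Delta_{0i}$ are nonrandom or depend
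on the predictors only. The same is true in every model with a fixed number of
linear parameters, however they are estimated. The rate
$\delta_n=\sigma_{n,1}/n=n^{-\alpha/2+o(1)}$, used in all applications in
\cite{LK}, satisfies (ii) with $\kappa<1-\alpha$. Even without (ii) we have
$\mu_n=o(\sigma_{n,2})$ for bounded $d_n$, which is the accuracy used in
\cite[Eq.~(10)]{LK}.

Neither (i) nor (ii) can be removed from the corollary. In both examples below
$\alpha<1/2$, $m=0$, the innovations are Gaussian, and the predictors are i.i.d.
with a density, hence distinct.

\begin{ex}\label{ex:1}
Let $\delta_n=\sigma_{n,1}/n$, $\lambda_n=\delta_n/\log n$ and
$$
\hat m(X_i)=\bar Y+\lambda_n\one_{\{Y_i>1\}} .
$$
With $\Delta_0=\bar\ve$, the ratio $\Delta_0/\delta_n$ is standard normal and
$\rho_n\le\lambda_n=o(\delta_n)$. The four terms in (\ref{eq:LKrate}) have the
negative exponents $-\alpha/2$, $7\alpha/2-2$, $2\alpha-1$ and $5\alpha/2-2$. So
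all hypotheses of \cite[Theorem 3.1]{LK} hold, and (\ref{eq:LK}) would give
$R_n(0)=o_P(\sigma_{n,2})$.

Let $R_n^0$ be the remainder for the constant estimator $\bar Y$. By Theorem
\ref{thm:main}, $R_n^0(0)=o_P(\sigma_{n,2})$. With probability tending to one,
$\bar\ve+\lambda_n\le1$, and then both estimators give the same $\hat K_n(0)$.
Since $f_\ve'(0)=0$, on this event
$$
R_n(0)=R_n^0(0)-f_\ve(0)\lambda_n\sum_{i=1}^n\one_{\{\ve_i>1\}} .
$$
Now $n\lambda_n/\sigma_{n,2}=n^{\alpha/2+o(1)}\to\infty$, so the ergodic theorem gives
$$
R_n(0)/(n\lambda_n)\to-f_\ve(0)P(\ve_1>1)\ne0\quad\text{in probability}.
$$
Thus (\ref{eq:LK}) fails. As $\tau_n\le\lambda_n$, the order $n\tau_n$ in
(\ref{eq:main}) is attained.
\end{ex}

\begin{ex}\label{ex:2}
Let $\hat m$ be the constant $\Delta_0=\delta_nY_1$, so that $\rho_n=\tau_n=0$.
The function $\hat K_n-K_n$ has a jump of size at least one at the smallest of
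the points $\ve_i,\hat\ve_i$. The other terms of $R_n$ are continuous, so
$\sup_x|R_n(x)|\ge1/2$ almost surely. If (ii) fails, then
$\delta_n\le n^{-2(1-\alpha)+o(1)}$ along a subsequence. Along it, the right hand
side of (\ref{eq:LK}) tends to zero for every $\nu<1/2$. Hence (ii) is necessary.
It does not follow from (\ref{eq:LKrate}), as $\delta_n=n^{-2}$ shows. The same
choice shows that $\mu_n$ cannot be omitted from (\ref{eq:main}).
\end{ex}

\begin{rem}
The gap in \cite{LK} lies in Eq.~(35) and Lemma 5.3 there. Both assert a bound
uniformly over all small shift vectors in $\R^n$, while the arguments treat one
nonrandom vector at a time.
\end{rem}

\subsection{Empirical process of residuals: $\alpha>1/2$}
\begin{cor}\label{cor:weak}
In Theorem \ref{thm:main}, let $d_n$ be bounded, $\sqrt n\,\delta_n^2\to0$ and
$n\tau_n=o_P(\sqrt n)$. Then, uniformly in $x$,
$$
\hat K_n(x)=K_n(x)+f_\ve(x)\sum_{i=1}^n\Delta_i
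+O\left(\sum_{i=1}^n\Delta_i^2\right)+o_P(\sqrt n)+O_P(\delta_n\sigma_{n,1}).
$$
\end{cor}

\begin{proof}
We have $\mu_n=o(\sqrt n)$, $\Delta_0\ve_{n,1}=O_P(\delta_n\sigma_{n,1})$ and
$P(|\bD|_\infty\le1)\to1$.
\end{proof}

This is the expansion of \cite[Theorem 3.2]{LK}. The further term
$f_\ve'(x)\Delta_0\sum_i(\ve_i-\eta_i)$ displayed there is itself
$O_P(\delta_n\sigma_{n,1})$.

\subsection{Application to parametric regression}
Let $m(x)=\beta_0+\beta_1x$ be fitted by least squares. The correction costs
nothing here: we need only the conditions on the predictors and the slope imposed
in \cite[Corollary 3.3]{LK}.

\begin{cor}\label{cor:par}
Assume {\rm (E)}, {\rm (S)}, $\sup_i\Ex|X_i|<\infty$ and
$\hat\beta_1-\beta_1=o_P(\sigma_{n,1}/n)$. Then, uniformly in $x$,
$$
\hat K_n(x)=K_n(x)+f_\ve(x)\ve_{n,1}-\frac12f_\ve'(x)\,n\bar\ve^{\,2}
+o_P\left(\sigma_{n,1}^2/n+\sqrt n\right).
$$
\end{cor}

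The proof is in Section \ref{sec:par}. The right hand side involves the errors
only, and its limit theory is that of \cite{HH} and \cite{Wu}.

\subsection{Nonparametric regression}
Since $d_n$ may grow, Theorem \ref{thm:main} also applies to smoothers. For a
series estimator, span $\cV_n$ by $\one$, $(m(X_i))_i$ and the basis functions
evaluated at the predictors. Then $\tau_n=0$.

For the Nadaraya--Watson estimator, take $X_i\in[0,1]$, a bounded $m$, a compactly
supported $C^\infty$ kernel and the bandwidth $b=n^{-1/5}$. Suppose that, with
probability tending to one, the kernel density estimator is bounded away from
zero on $[0,1]$ and every interval of length $b$ contains $O(nb)$ predictors.
Since $\max_i|Y_i|=O_P(\sqrt n)$, the $s$th derivative of $\hat m$ is uniformly
$O_P(b^{-s}\sqrt n)$. Span $\cV_n$ by $(m(X_i))_i$ and the piecewise polynomials
of degree less than $s$ on $\lceil n^{1/4}\rceil$ equal intervals. Then
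$d_n\asymp n^{1/4}$ and $\tau_n=O_P(n^{1/2-s/20})$, so $n\tau_n=O_P(1)$ for
$s=30$. If $\alpha<1/2$ and $\delta_n=\sigma_{n,1}/n$, then also
$\mu_n=o(\delta_n\sigma_{n,1})$. Hence (\ref{eq:LK}) holds as soon as
$\max_i|\Delta_i-\bar\ve|=O_P(n^{-3/8})$. We do not study conditions for this
rate, and we make no claim about the limit theorem \cite[Corollary 3.10]{LK}.

\section{Technical details}
For $x\in\R$ and $w\in\R^n$ define
$$
A_i(x)=g(x-\xi_i)-f_\ve(x),\qquad
M_n(w)=\sum_{i=1}^n\left(\one_{\{\ve_i\le w_i\}}-G(w_i-\xi_i)\right).
$$
Since $\hat\ve_i\le x$ means $\ve_i\le x+\Delta_i$,
$$
\hat K_n(x)-K_n(x)=M_n(x\one+\bD)-M_n(x\one)
+\sum_{i=1}^n\bigl(G(x+\Delta_i-\xi_i)-G(x-\xi_i)\bigr).
$$
Taylor's formula for $G$ therefore gives, uniformly in $x$,
\begin{equation}\label{eq:decomp}
\begin{split}
R_n(x)={}&\bigl[M_n(x\one+\bD)-M_n(x\one)\bigr]
+\Delta_0\sum_{i=1}^n\bigl(A_i(x)+f_\ve'(x)\ve_i\bigr)\\
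&+\sum_{i=1}^n\Delta_{0i}A_i(x)+\frac12\sum_{i=1}^n\Delta_i^2A_i'(x)
+O\left(\sum_{i=1}^n|\Delta_i|^3\right).
\end{split}
\end{equation}
Lemma \ref{lem:LRD} handles the three sums containing $A_i$, and Lemma
\ref{lem:mtg} handles the bracket.

\subsection{LRD part}\label{sec:LRD}
\begin{lem}\label{lem:LRD}
Assume {\rm (E)} and {\rm (S)}.
\begin{itemize}
\item[{\rm (a)}] For $r=0,1$ and every nonrandom subspace $\cV\subset\R^n$ of
dimension at most $d$,
$$
\Ex\sup_{a\in\cV,\,\|a\|\le1}\ \sup_x\Bigl|\sum_{j=1}^na_jA_j^{(r)}(x)\Bigr|
\le C\sqrt d\,\sigma_{n,1}.
$$
\item[{\rm (b)}]
$\Ex\sup_x\bigl|\sum_{j=1}^n(A_j(x)+f_\ve'(x)\ve_j)\bigr|=o(\sigma_{n,1})$.
\end{itemize}
\end{lem}

\begin{proof}
Write $\|\cdot\|_2$ for the $L^2(P)$ norm. Suppose that $W_j=\sum_{k\ge0}D_{j,k}$,
where $D_{j,k}$ is $\cH_{j-k}$-measurable, has mean zero given $\cH_{j-k-1}$, and
satisfies $\|D_{j,k}\|_2\le b_k$. By orthogonality,
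$|\Ex W_j\overline{W}_{j+l}|\le\sum_kb_kb_{k+l}$. Using
$2|a_ja_{j'}|\le a_j^2+a_{j'}^2$ and splitting the sum over $k$ at $n$, we get for
$\|a\|\le1$
\begin{equation}\label{eq:L2}
\Bigl\|\sum_{j=1}^na_jW_j\Bigr\|_2^2\le2n\sum_{l=0}^{n-1}\sum_{k\ge0}b_kb_{k+l}
\le2n\Bigl(\sum_{k\le2n}b_k\Bigr)^2+2n^2\sum_{k>n}b_k^2 .
\end{equation}
For $b_k=|c_k|$ the right hand side is $O(\sigma_{n,1}^2)$, by Karamata's theorem
and (\ref{eq:var}). Since $\sum_k|c_k|=\infty$, it is $o(\sigma_{n,1}^2)$ whenever
$b_k=o(|c_k|)$.

Let $\psi(t)=\Ex e^{\im t\xi_0}$ and $U_j(t)=e^{\im t\xi_j}-\psi(t)$. Integrating
out one innovation at a time gives the telescoping series
$U_j(t)=\sum_{k\ge q}D_{j,k}$, where
$$
D_{j,k}=\Bigl(\prod_{q\le l<k}\phi(c_lt)\Bigr)
\Bigl(e^{\im tc_k\eta_{j-k}}-\phi(c_kt)\Bigr)
\exp\Bigl(\im t\sum_{l>k}c_l\eta_{j-l}\Bigr).
$$
The outer factors have modulus at most one, so $\|D_{j,k}\|_2\le|tc_k|$. Now fix
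$t$, take $j=k$ and let $k\to\infty$. The first factor tends to $\psi(t)$, and the
third tends to $1$ in probability. The second, divided by $c_k$, tends to
$\im t\eta_0$ in $L^2$, by dominated convergence and $\Ex\eta_0=0$. Hence
$$
\|D_{j,k}-\im t\psi(t)c_k\eta_{j-k}\|_2=o(|c_k|),
$$
and by stationarity this norm does not depend on $j$. We apply (\ref{eq:L2}) to
$U_j(t)$ and to $U_j(t)-\im t\psi(t)\ve_j$. For $\|a\|\le1$ and each $t$, this yields
\begin{equation}\label{eq:U}
\Bigl\|\sum_{j=1}^na_jU_j(t)\Bigr\|_2\le C|t|\sigma_{n,1},\qquad
\Bigl\|\sum_{j=1}^n\bigl(U_j(t)-\im t\psi(t)\ve_j\bigr)\Bigr\|_2=o(\sigma_{n,1}).
\end{equation}

The densities $g$ and $f_\ve$ have characteristic functions $\chi$ and $\chi\psi$.
By Fourier inversion,
\begin{align*}
A_j^{(r)}(x)&=\frac1{2\pi}\int e^{-\im tx}(-\im t)^r\chi(t)U_j(t)\,dt,\\
A_j(x)+f_\ve'(x)\ve_j&=\frac1{2\pi}\int e^{-\im tx}\chi(t)
\bigl(U_j(t)-\im t\psi(t)\ve_j\bigr)\,dt .
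\end{align*}
After summing over $j$, we take absolute values inside the integrals, which
removes $x$. The second norm in (\ref{eq:U}) is also at most $C|t|\sigma_{n,1}$,
so (b) follows from (\ref{eq:chi}) by dominated convergence. For (a), let $(e^s)$
be a basis of $\cV$ that is orthonormal for $\|\cdot\|$. Then
$$
\Ex\sup_{a\in\cV,\,\|a\|\le1}\Bigl|\sum_ja_jU_j(t)\Bigr|^2
\le\sum_s\Bigl\|\sum_je^s_jU_j(t)\Bigr\|_2^2\le Cd\,t^2\sigma_{n,1}^2 .
$$
Take square roots and integrate against $|t|^r|\chi(t)|$, using (\ref{eq:chi}).
\end{proof}

\subsection{Martingale part}
Indicators of half-lines are monotone, and $G$ is Lipschitz. Thus
$|w-z|_\infty\le\tau$ implies
\begin{equation}\label{eq:mono}
M_n(z-\tau\one)-Cn\tau\le M_n(w)\le M_n(z+\tau\one)+Cn\tau .
\end{equation}

\begin{lem}\label{lem:mtg}
Assume {\rm (E)} and {\rm (S)}. Let $\cV\subset\R^n$ be a nonrandom subspace of
dimension at most $d$ that contains $\one$. For $n\ge2$ and $0<h\le1$,
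$$
\Ex\sup_{u\in\cV,\,\|u\|\le h}\ \sup_x|M_n(x\one+u)-M_n(x\one)|
\le C\left(\sqrt{nhd\log n}+d\log n\right).
$$
\end{lem}

\begin{proof}
Note that $|u|_\infty\le n$. For $|x|>2n$, both $|M_n(x\one+u)|$ and $|M_n(x\one)|$
are therefore at most
$$
\sum_{i=1}^n\left(\one_{\{|\ve_i|\ge n\}}+P(|\ve_i|\ge n\mid\cH_{i-q})\right),
$$
whose mean is at most $2/n$.

For $|x|\le2n$, both arguments lie in the ball $\{w\in\cV:|w|_\infty\le3n\}$. By
comparison of volumes, this ball has a $1/n$-net for $|\cdot|_\infty$ with at most
$(1+6n^2)^d$ points. Shift each of them by $\pm\one/n$. By (\ref{eq:mono}),
$$
|M_n(x\one+u)-M_n(x\one)|\le C+\max_{(z,z')}\bigl(M_n(z)-M_n(z')\bigr),
$$
where the maximum is over ordered pairs of shifted points with $\|z-z'\|\le h+4/n$.

Fix such a pair, and let $B_i$ be the $i$th summand of $M_n(z)-M_n(z')$. Up to
sign, $B_i$ is the indicator that $\ve_i$ lies between $z_i$ and $z_i'$, centered
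given $\cH_{i-q}$. So $|B_i|\le1$ and $\Ex[B_i^2\mid\cH_{i-q}]\le C|z_i-z_i'|$.
Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
\Ex[e^{\lambda B_i}\mid\cH_{i-q}]\le\exp(C\lambda^2|z_i-z_i'|),\qquad0<\lambda\le1 .
$$
Split $\sum_iB_i$ into $q$ sums according to the residue of $i$ modulo $q$. As
$B_i$ is $\cH_i$-measurable, successive conditioning shows that each such sum $T$
satisfies $\Ex e^{\lambda T}\le\exp(C\lambda^2(nh+4))$. Over all pairs and residues
there are at most $n^{Cd}$ sums. By Jensen's inequality,
$$
\Ex\max T\le\frac1\lambda\log\sum_T\Ex e^{\lambda T}
\le\frac{Cd\log n}{\lambda}+C\lambda(nh+4).
$$
The choice $\lambda=\min\{1,\sqrt{d\log n/(nh)}\}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The constants in both lemmas do not depend on the subspace. By conditioning, the
lemmas therefore hold for subspaces determined by the predictors. Choose
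$u=\Delta_0\one+v\in\cV_n$ with $|\bD-u|_\infty=\tau_n$. Then $v\in\cV_n$ and
$|v|_\infty\le\rho_n+\tau_n\le2\rho_n$. We bound the first four terms of
(\ref{eq:decomp}), uniformly in $x$.

By (\ref{eq:mono}), the first term has absolute value at most
$$
\max_\pm|M_n(x\one+u\pm\tau_n\one)-M_n(x\one)|+Cn\tau_n .
$$
The vectors $u\pm\tau_n\one$ belong to $\cV_n$ and have norm $O_P(\delta_n)$.
Lemma \ref{lem:mtg}, with $h$ a large multiple of $\delta_n$, shows that the
maximum is $O_P(\mu_n)$.

The second term is $o_P(\delta_n\sigma_{n,1})$ by Lemma \ref{lem:LRD}(b).

In the third and fourth terms, replace $\Delta_{0i}$ by $v_i$ and $\Delta_i$ by
$u_i$. This costs $O_P(n\tau_n)$, since $A_i$ and $A_i'$ are bounded. By Lemma
\ref{lem:LRD}(a),
$$
\sum_{i=1}^nv_iA_i(x)=O_P\bigl(\sqrt{d_n}\,\|v\|\,\sigma_{n,1}\bigr)
=o_P(\delta_n\sigma_{n,1}).
$$
Finally, $u_i^2=\Delta_0^2+2\Delta_0v_i+v_i^2$. The vector $(v_i^2)_i$ lies in the
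span of the coordinatewise products of pairs of vectors spanning $\cV_n$, which
has dimension at most $d_n^2$. Applying Lemma \ref{lem:LRD}(a) to each of the
three parts, we get
$$
\sum_{i=1}^nu_i^2A_i'(x)
=O_P\bigl((|\Delta_0|+\sqrt{d_n}\,\rho_n)^2\sigma_{n,1}\bigr)
=O_P(\delta_n^2\sigma_{n,1})=o_P(\delta_n\sigma_{n,1}).
$$
This proves (\ref{eq:main}). \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:par}}\label{sec:par}
Put $\delta_n=\sigma_{n,1}/n$ and $\Delta_0=\bar\ve$. Least squares gives
$\bD=\Delta_0\one+v$ with $v_i=(\hat\beta_1-\beta_1)(X_i-\bar X)$, so we may take
$d_n=2$ and $\tau_n=0$. For unbounded predictors $|v|_\infty$ need not be
$o_P(\delta_n)$. We show instead that $\|v\|=o_P(\delta_n)$, and that this is enough.

Let $s_n=n^{-1}\sum_i(X_i-\bar X)^2$ and $a_n=n^{-1}\sum_i|X_i-\bar X|=O_P(1)$. Fix
$\theta\in(0,1)$. On $\{\theta s_n\le a_n^2\}$ we have
$\|v\|\le|\hat\beta_1-\beta_1|a_n/\sqrt\theta=o_P(\delta_n)$. On the complement, we
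use $\|v\|=|n^{-1}\sum_ie_i\ve_i|$, where $e_i=(X_i-\bar X)/\sqrt{s_n}$. There
$\|e\|=1$ and $(n^{-1}\sum_i|e_i|)^2\le\theta$. So for large $n$, (\ref{eq:var}) gives
$$
\Ex\bigl[\|v\|^2\mid X_1,\ldots,X_n\bigr]
\le\frac2n\sum_{0\le l\le\theta n}|\Ex\ve_0\ve_l|
+\theta\sup_{l>\theta n}|\Ex\ve_0\ve_l|\le C\theta^{1-\alpha}\delta_n^2 .
$$
As $\theta$ is arbitrary, $\|v\|=o_P(\delta_n)$. Hence
$\sum_iv_i^2=o_P(\delta_n\sigma_{n,1})$.

When $\tau_n=0$, Section \ref{sec:proof} needs $|v|_\infty$ rather than $\|v\|$ only
for $\sum_iv_i^2A_i'(x)$, and this sum is $O(\sum_iv_i^2)$. Since $g'$ and $g''$ are
bounded, the Taylor remainder in (\ref{eq:decomp}) is at most
$$
C\sum_{i=1}^n\min(|\Delta_i|^3,\Delta_i^2)\le Cn|\Delta_0|^3+C\sum_{i=1}^nv_i^2
=o_P(\delta_n\sigma_{n,1}).
$$
Therefore $\sup_x|R_n(x)|=o_P(\sigma_{n,1}^2/n)+O_P(\mu_n)$, where
$\mu_n=o(\sqrt n)$. It remains to insert $\sum_i\Delta_i=\ve_{n,1}$ and
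$\sum_i\Delta_i^2=n\bar\ve^{\,2}+\sum_iv_i^2$ in the definition of $R_n$.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{CL}
Chan, N. H. and Ling, S. (2008). Residual empirical processes for long and short
memory time series. \textit{Ann. Statist.} \textbf{36}, 2453--2470.

\bibitem{DT}
Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range
dependent sequences with an application to $U$-statistics. \textit{Ann. Statist.}
\textbf{17}, 1767--1783.

\bibitem{Freedman}
Freedman, D. A. (1975). On tail probabilities for martingales.
\textit{Ann. Probab.} \textbf{3}, 100--118.

\bibitem{GKS}
Giraitis, L., Koul, H. L. and Surgailis, D. (1996). Asymptotic normality of
regression estimators with long memory errors. \textit{Statist. Probab. Lett.}
\textbf{29}, 317--335.

\bibitem{HH}
Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical
process of long-memory moving averages. \textit{Ann. Statist.} \textbf{24},
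992--1024.

\bibitem{Koul}
Koul, H. L. (2002). \textit{Weighted Empirical Processes in Dynamic Nonlinear
Models}. Lecture Notes in Statistics 166. Springer, New York.

\bibitem{KS97}
Koul, H. L. and Surgailis, D. (1997). Asymptotic expansion of $M$-estimators with
long-memory errors. \textit{Ann. Statist.} \textbf{25}, 818--850.

\bibitem{KS10}
Koul, H. L. and Surgailis, D. (2010). Goodness-of-fit testing under long memory.
\textit{J. Statist. Plann. Inference} \textbf{140}, 3742--3753.

\bibitem{Kulik}
Kulik, R. (2009). Empirical process of long-range dependent sequences when
parameters are estimated. \textit{J. Statist. Plann. Inference} \textbf{139},
287--294.

\bibitem{LXX}
Liu, H., Xiong, Y. and Xu, F. (2023). Limit theorems for functionals of long
memory linear processes with infinite variance. arXiv:2304.02528.

\bibitem{LK}
Lorek, P. and Kulik, R. (2011). Empirical process of residuals for regression
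models with long memory errors. arXiv:1102.4368. All statements and numbers quoted
refer to this version.

\bibitem{Mammen}
Mammen, E. (1996). Empirical process of residuals for high-dimensional linear
models. \textit{Ann. Statist.} \textbf{24}, 307--335.

\bibitem{SSX}
Sang, H., Sang, Y. and Xu, F. (2017). Kernel entropy estimation for linear
processes. arXiv:1712.00196.

\bibitem{Wu}
Wu, W. B. (2003). Empirical processes of long-memory sequences.
\textit{Bernoulli} \textbf{9}, 809--831.

\end{thebibliography}
\end{document}
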